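\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\FO}{\ensuremath{\mathbf{FO}}}
\newcommand{\LFP}{\ensuremath{\mathbf{LFP}}}
\newcommand{\PTIME}{\ensuremath{\mathbf{PTIME}}}
\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathbf{coNP}}}
\newcommand{\NL}{\ensuremath{\mathbf{NL}}}
\newcommand{\LOG}{\ensuremath{\mathbf{L}}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\tgt}{\mathbf{a}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\gap}[2]{\mathsf{GAP}(#1,#2)}
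\newcommand{\adom}[1]{\mathsf{adom}(#1)}
\newcommand{\hull}[1]{\widehat{#1}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\unf}[2]{\mathsf{unf}_{#1}(#2)}
\newcommand{\up}{\mathsf{up}}
\newcommand{\pone}{\mathsf{P}_1}
\newcommand{\ptwo}{\mathsf{P}_2}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\title{Tractable Relaxations of Consistent Query Answering\\ for Primary Keys on Rooted Tree Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Boolean query $q$, the problem $\cqa{q}$ asks whether $q$ is true in all repairs of a database that violates its primary keys. Koutris, Ouyang, and Wijsen determined the rooted tree queries for which this problem is \coNP-complete. We ask how far such a query must be weakened to become tractable. For every finite union $Q$ of rooted tree queries, with simple primary keys, we construct a consequence $\hull{Q}$ of $Q$ such that $\cqa{\hull{Q}}$ is in least fixpoint logic (\LFP). Unless $\PTIME=\NP$, it implies every homomorphism-closed consequence of $Q$ whose certainty problem is in \PTIME. More generally, for every homomorphism-closed consequence $p$ of $Q$, we classify the promise problem of telling ``$Q$ is true in all repairs'' from ``$p$ is false in some repair.'' It is in \FO, in \LFP\ but not in \FO, or \coNP-hard, where \FO\ is first-order logic without built-in predicates. The criteria are decidable when $p$ is a union of conjunctive queries. In contrast with the exact problem, the middle case contains a problem that is not \LOG-hard under first-order reductions.
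\end{abstract}

\section{Introduction}\label{sec:intro}

A database that violates its primary keys can be \emph{repaired} by keeping exactly one fact for each key value in each relation. In \emph{consistent query answering} (CQA)~\cite{ABC99}, a Boolean query $q$ counts as \emph{certain} if it is true whichever facts are kept. Deciding this for a fixed $q$ is the problem $\cqa{q}$.

Koutris, Ouyang, and Wijsen classified this problem for \emph{rooted tree queries}. These are conjunctive queries, possibly with self-joins, whose atoms form a tree in which the one-attribute key of each child is a non-key variable of its parent.

\begin{theorem}[\cite{KOW24}]\label{thm:kow}
If $q$ is a rooted tree query, then $\cqa{q}$ is in \FO, or \NL-hard and in \LFP, or \coNP-complete.
\end{theorem}

Their polynomial-time algorithm does not evaluate $q$ itself. It evaluates a weaker, recursive query, given by a grammar that may \emph{rewind} an atom to an ancestor with the same relation name. For the tractable queries, this weakening turns out to lose nothing. This raises a question about the other queries: \emph{how much must a hard query be weakened before it becomes tractable, and can any algorithm lose less than rewinding does?}

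Let $Q$ be a finite union of rooted tree queries. A \emph{relaxation} of $Q$ is any Boolean query $p$ that, on consistent databases, is implied by $Q$ and is preserved under homomorphisms. It may be cyclic, disconnected, or recursive. We use $p$ to bound the error that an algorithm for $\cqa{Q}$ is allowed to make:

\begin{itemize}
\item[] \textbf{PROBLEM} $\gap{Q}{p}$
\item[] \textbf{Input}: A database $\db$.
\item[] \textbf{Answer ``yes''} if every repair of $\db$ satisfies $Q$.
\item[] \textbf{Answer ``no''} if some repair of $\db$ falsifies $p$.
\end{itemize}
On all other inputs, either answer is allowed. Thus $\gap{Q}{Q}$ is $\cqa{Q}$, and every algorithm for $\cqa{p}$ solves $\gap{Q}{p}$.

One might expect an infinite hierarchy, in which slower polynomial-time algorithms achieve ever smaller errors. Our main result is that, unless $\PTIME=\NP$, a single relaxation is optimal. We call it the \emph{hull} of $Q$. To obtain it, order the self-joining atoms in every possible way, rewind along each order, and take the conjunction of the resulting queries.

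\begin{theorem}\label{thm:hull}
Every finite union $Q$ of rooted tree queries has a relaxation $\hull{Q}$ such that
\begin{enumerate}
\item $\cqa{\hull{Q}}$ is in \LFP; and
\item $\gap{Q}{p}$ is \coNP-hard for every relaxation $p$ of $Q$ that is not implied by $\hull{Q}$ on consistent databases.
\end{enumerate}
Hence, unless $\PTIME=\NP$, the query $\hull{Q}$ is the strongest relaxation of $Q$ whose certainty problem is in \PTIME.
\end{theorem}

For example, write path queries as words of binary relation names. The hull of $ARRX$ is
\[
ARRX\ \lor\ \Bigl(ARX\land\bigvee_{i\geq 3}AR^iX\Bigr),
\]
where the two conjuncts may be satisfied in unrelated parts of a repair.

We also determine, without complexity assumptions, which errors can be achieved in first-order logic. This gives a trichotomy.

\begin{theorem}\label{thm:main}
For every finite union $Q$ of rooted tree queries and every relaxation $p$ of $Q$, the problem $\gap{Q}{p}$ is in \FO, in \LFP\ but not in \FO, or \coNP-hard. The criteria for these cases are decidable when $p$ is a union of conjunctive queries.
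\end{theorem}

The criteria appear in Theorem~\ref{thm:criteria}. They cannot be read off from Theorem~\ref{thm:kow}: Example~\ref{ex:between} gives rooted tree queries $q$ and $p$ for which $\gap{q}{p}$ is in \LFP, although $q$, $p$, and all rooted tree queries between them are \coNP-complete. Moreover, the \NL-hardness in Theorem~\ref{thm:kow} does not carry over.

\begin{theorem}\label{thm:middle}
There are rooted tree queries $q$ and $p$, with constants, such that $\gap{q}{p}$ is in \LFP\ and not in \FO, but is not \LOG-hard (hence not \NL-hard) under first-order reductions.
\end{theorem}

\section{Related Work}\label{sec:related}

The data complexity of $\cqa{q}$ has been classified for self-join-free conjunctive queries~\cite{KW21}, path queries~\cite{KOW21}, two-atom queries~\cite{PSS24}, and rooted tree queries with some extensions~\cite{KOW24}. Hannula~\cite{Han26} studies combined complexity. All these results concern the exact problem. Closest to our work is~\cite{KOW24}, from which we take rewinding grammars and frugal repairs. Our upper bounds use its frugal-repair argument, with the order on atoms turned into a parameter. Our main contribution is the matching lower bounds.

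Several works approximate hard queries within a chosen formalism. Geerts, Pijcke, and Wijsen~\cite{GPW17} study first-order under-approximations of consistent answers, and the fixpoint algorithm of Figueira et al.~\cite{FPSS23} under-approximates $\cqa{q}$ for every conjunctive query. Approximations have also been studied for conjunctive queries~\cite{BLR14} and ontology-mediated queries~\cite{HLSW21}. Theorem~\ref{thm:hull} compares the hull with all polynomial-time algorithms. We know of no earlier classification of a promise version of CQA.

The problem $\gap{Q}{p}$ is modeled on promise constraint satisfaction~\cite{BBKO21}, where placing a tractable problem between the two sides is a standard technique~\cite{BG19}. Our lower bounds adapt the power-set construction of Feder and Vardi~\cite{FV98}. They also use sparse incomparability~\cite{FV98,Kun13} and the hardness of approximate hypergraph coloring~\cite{DRS05}. Combining Gaifman locality with many disjoint copies is a technique of Ajtai and Gurevich~\cite{AG94}.

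\section{Preliminaries}\label{sec:prelim}

\myparagraph{Databases and repairs}
We fix a finite schema in which the primary key of every relation is its first position. A \emph{database} $\db$ is a finite set of facts $R(\underline{c},b_1,\dots,b_m)$, where $m\geq0$, and $\adom{\db}$ is the set of its constants. The \emph{block} $R(\underline{c},*)$ consists of the $R$-facts with key $c$. A database is \emph{consistent} if no block has two facts. A \emph{repair} selects one fact from every nonempty block.

\myparagraph{Rooted tree queries}
A \emph{tree} is $\bot$, a constant, or an expression $R(\tau_1,\dots,\tau_m)$, where $R$ has arity $m+1$ and the $\tau_j$ are trees. In a consistent database $\rep$, the tree $\bot$ \emph{holds at} every constant, and a constant holds at itself only. The tree $R(\tau_1,\dots,\tau_m)$ holds at $c$, \emph{via} the fact $f$, if $f=R(\underline{c},b_1,\dots,b_m)\in\rep$ and each $\tau_j$ holds at $b_j$.

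A \emph{rooted tree query} is a tree whose root is labeled by a relation name; it is true if it holds at some constant. For instance, $R(A,S(\bot))$ is the conjunctive query $\{R(\underline{x},y,z),A(\underline{y}),S(\underline{z},w)\}$. A word $R_1\cdots R_n$ of binary relation names abbreviates $R_1(\cdots R_n(\bot)\cdots)$.

Throughout, $Q$ is a nonempty finite union of rooted tree queries, viewed as a forest. Its \emph{atoms} are the vertices labeled by relation names. We write $V$ for the set of atoms and $V_R$ for the set of those labeled $R$. The children of an atom $x$ are $x_1,\dots,x_m$, and $Q_x$ is the subtree rooted at $x$.

\myparagraph{Relaxations}
Queries are evaluated on consistent databases, and $p\sqsubseteq p'$ means that $p$ implies $p'$ on these. A Boolean query $p$ is \emph{homomorphism-closed} if it is preserved by all homomorphisms between consistent databases that fix a given finite set of constants, called the constants of $p$. Unions of conjunctive queries and Datalog queries are examples. A \emph{relaxation} of $Q$ is a homomorphism-closed $p$ with $Q\sqsubseteq p$. Fresh constants are always chosen to differ from the constants of all queries and formulas under discussion.

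\myparagraph{Promise problems}
A database is a \emph{yes-instance} of $\gap{Q}{p}$ if $Q$ is certain in it, and a \emph{no-instance} if $p$ is not. The problem is in \FO\ (or \LFP) if some sentence of first-order logic (or least fixpoint logic) is true on all yes-instances and false on all no-instances. Sentences may use constants, but no built-in order or arithmetic. A reduction from a language must send members to yes-instances and non-members to no-instances. For \coNP-hardness we use polynomial-time reductions.

\section{The Complexity Classification}\label{sec:classification}

The grammar of~\cite{KOW24} replaces an atom by one of its ancestors. We allow replacements along an arbitrary order.

\begin{definition}[Ranking and hull]
A \emph{ranking} $\preceq$ of $Q$ consists of a linear order on each set $V_R$. Its grammar has a nonterminal $S_u$ for every vertex $u$ of $Q$, and the productions
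\begin{align*}
S_y&\rightarrow R(S_{x_1},\dots,S_{x_m}) &&\text{for all $x,y\in V_R$ with $x\preceq y$},\\
S_u&\rightarrow \text{the label of $u$} &&\text{if $u$ is not an atom}.
\end{align*}
Let $\lang_u$ be the set of finite trees derived from $S_u$. The query $Q^{\preceq}$ is the union of all trees in $\lang_y$, over all roots $y$ of $Q$. The \emph{hull} of $Q$ is the conjunction over all rankings,
\[
\hull{Q}\ =\ \bigwedge_{\preceq}Q^{\preceq}.
\]
\end{definition}

The hull is homomorphism-closed. Since $Q_y\in\lang_y$, it is a relaxation of $Q$.

\begin{example}
The query $ARRX$ has two rankings. One derives the words $AR^iX$ with $i\geq2$, and the other derives $ARX$ and $ARRX$. This gives the hull stated in Section~\ref{sec:intro}. The \coNP-complete query $q_1=C(R(A,B),R(B,A))$ of~\cite{KOW24} has the hull
\[
q_1\ \lor\ \bigl(C(R(A,B),R(A,B))\land C(R(B,A),R(B,A))\bigr).
\]
\end{example}

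For first-order logic, we stop derivations at a fixed depth. We also allow the query to be replaced by a subtree beforehand.

\begin{definition}[Truncation and cut]
Given a ranking, define sets $\lang_{u,k}$ as follows. If $u$ is not an atom, then $\lang_{u,k}$ contains just the label of $u$. For $y\in V_R$, let $\lang_{y,0}=\{\bot\}$ and
\[
\lang_{y,k+1}=\{R(\tau_1,\dots,\tau_m)\mid \text{for some $x\preceq y$, each $\tau_j$ is in $\lang_{x_j,k}$}\}.
\]
For $k\geq1$, let $Q^{\preceq,k}$ be the union of all trees in $\lang_{y,k}$, over all roots $y$. A \emph{cut} of $Q$ is obtained by choosing one atom $z$ in each disjunct and replacing that disjunct by $Q_z$. Put
\[
Q^{(k)}\ =\ \bigwedge_{\text{cuts $Q'$ of $Q$}}\ \ \bigwedge_{\text{rankings $\preceq$ of $Q'$}}(Q')^{\preceq,k}.
\]
\end{definition}

We classify pairs $(Q,p)$ by two conditions, numbered to match the conditions $\mathsf{C}_2$ and $\mathsf{C}_1$ of~\cite{KOW24}:
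\begin{itemize}
\item $\ptwo$: $\hull{Q}\sqsubseteq p$.
\item $\pone$: $Q^{(k)}\sqsubseteq p$ for some $k\geq1$.
\end{itemize}

\begin{theorem}[Classification Theorem]\label{thm:criteria}
Let $Q$ be a finite union of rooted tree queries and $p$ a relaxation of $Q$.
\begin{itemize}
\item If $\ptwo$ holds, then $\gap{Q}{p}$ is in \LFP. If it fails, then $\gap{Q}{p}$ is \coNP-hard.
\item $\gap{Q}{p}$ is in \FO\ if and only if $\pone$ holds.
\end{itemize}
\end{theorem}

The \emph{canonical database} of a family of trees gives a distinct fresh constant to every vertex not labeled by a constant, and has one fact for every vertex labeled by a relation name. We say that a tree \emph{contains} $p$ if its canonical database satisfies $p$. By allowing derivations that never end, a grammar also derives infinite trees. The next proposition is proved in Appendix~\ref{app:criteria}.

\begin{proposition}\label{prop:decide}
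If $p$ is a union of conjunctive queries, then $\pone$ and $\ptwo$ are decidable. If $p$ is a finite union of rooted tree queries, then
\begin{enumerate}
\item $\ptwo$ holds if and only if, for some ranking of $Q$, every finite tree derived from a root contains $p$; and
\item $\pone$ holds if and only if, for some ranking of some cut of $Q$, every finite or infinite tree derived from a root contains $p$.
\end{enumerate}
\end{proposition}

\begin{example}
Cuts cannot be omitted. Let $q=RSRX$ and $p=SRX$. One ranking of $q$ derives $RX$ and the other derives $RSRS\cdots$, and neither tree contains $p$. Yet $\pone$ holds, by the cut $SRX$.
\end{example}

\begin{example}\label{ex:between}
Let $\sigma_0=R(A,\bot)$, $\sigma_1=R(\bot,B)$, and $\sigma_2=R(A,B)$. Consider the lists
\[
q=D(\sigma_0,D(\sigma_0,D(\sigma_1,D(\sigma_2,\bot)))),\qquad p=D(\sigma_0,D(\sigma_0,D(\sigma_1,\bot))).
\]
Rank the $D$-atoms from the root downwards. Among the $R$-atoms, put $\sigma_2$ first and $\sigma_1$ last. Every finite derived tree is then a list of at least four entries that ends in $\sigma_2$ and whose first two entries are in $\{\sigma_0,\sigma_2\}$. Take the first entry after these two that differs from $\sigma_0$. Together with its two predecessors, it matches $p$. Hence $\gap{q}{p}$ is in \LFP.

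On the other hand, $p$ embeds into $q$ only at the root. So every rooted tree query $q'$ with $q\sqsubseteq q'\sqsubseteq p$ has the incomparable subtrees $\sigma_0$ and $\sigma_1$ in different branches. By~\cite[Theorem~4.1]{KOW24}, this makes $\cqa{q'}$ \coNP-complete.
\end{example}

Section~\ref{sec:upper} proves the upper bounds of Theorem~\ref{thm:criteria}. Section~\ref{sec:blueprints} develops tools for the lower bounds, which are proved in Section~\ref{sec:lower}. Section~\ref{sec:middle} proves Theorem~\ref{thm:middle}.

\section{Complexity Upper Bounds}\label{sec:upper}

Fix a ranking $\preceq$ of $Q$ and a database $\db$. Let $B\subseteq\adom{\db}\times V$. For a fact $f=R(\underline{c},b_1,\dots,b_m)$, let $\up_B(f)$ be the set of all $y\in V_R$ for which there is $x\preceq y$ such that, for every $j$,
\begin{itemize}
\item $(b_j,x_j)\in B$ if $x_j$ is an atom, and
\item the label of $x_j$ holds at $b_j$ otherwise.
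\end{itemize}
Let $\Phi(B)$ consist of the pairs $(c,y)$, with $y\in V_R$ for some $R$, such that the block $R(\underline{c},*)$ is nonempty and $y\in\up_B(f)$ for all its facts $f$. Viewing $B$ as one unary relation per atom, $\Phi$ is first-order definable and positive in $B$.

Let $B^*$ be the least fixpoint of $\Phi$. Let $B_0=\adom{\db}\times V$ and $B_{k+1}=\Phi(B_k)$. By monotonicity, $B^*\subseteq B_k$ for all $k$.

\begin{lemma}\label{lem:frugal}
\begin{enumerate}
\item If $(c,y)\in B^*$, then in every repair some tree of $\lang_y$ holds at $c$.
\item If $(c,y)\in B_k$, then in every repair some tree of $\lang_{y,k}$ holds at $c$.
\item There is a repair $\rep^*$ such that $(c,y)\in B^*$ whenever $y\in V$ and a tree of $\lang_y$ holds at $c$ in $\rep^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1) we use induction on the stages of the least fixpoint, and for (2) induction on $k$. Both base cases are trivial. Let $(c,y)\in\Phi(B)$, where $B$ is the previous stage, and let $f$ be the fact that the repair selects from $R(\underline{c},*)$. Choose $x\preceq y$ witnessing $y\in\up_B(f)$. The induction hypothesis gives trees $\tau_j$ for the children $x_j$, and $R(\tau_1,\dots,\tau_m)$ is as required.

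For (3), the sets $\up_{B^*}(f)$ of the $R$-facts are upward closed in the linear order on $V_R$, so they form a chain. Let $\rep^*$ select from every block a fact for which this set is smallest. This is the frugal repair of~\cite{KOW24}, taken with respect to $\preceq$. We use induction on the tree. Suppose that $R(\tau_1,\dots,\tau_m)$ holds at $c$ via $f\in\rep^*$, where $x\preceq y$ and $\tau_j\in\lang_{x_j}$. By the induction hypothesis, $y\in\up_{B^*}(f)$. By the choice of $f$, the same holds for every fact in its block. So $(c,y)\in\Phi(B^*)=B^*$.
\end{proof}

\begin{proposition}\label{prop:upper}
$\cqa{\hull{Q}}$ is in \LFP. If $\ptwo$ holds, then $\gap{Q}{p}$ is in \LFP, and if $\pone$ holds, then it is in \FO.
\end{proposition}
\begin{proof}
By items (1) and (3) of Lemma~\ref{lem:frugal}, $Q^{\preceq}$ is certain exactly when $B^*$ contains a pair $(c,y)$ with $y$ a root. This is an \LFP\ condition. A conjunction is certain exactly when all its conjuncts are, so $\cqa{\hull{Q}}$ is in \LFP. Under $\ptwo$ we have $Q\sqsubseteq\hull{Q}\sqsubseteq p$, so the same sentence solves $\gap{Q}{p}$.

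Now suppose $Q^{(k)}\sqsubseteq p$. Consider the first-order sentence stating that, for every cut $Q'$ and every ranking of $Q'$, the corresponding set $B_k$ contains a pair $(c,z)$ with $z$ a root of $Q'$. If $Q$ is certain, then so is every $(Q')^{\preceq}$, and the sentence is true because $B^*\subseteq B_k$. If the sentence is true, then $Q^{(k)}$ is certain by Lemma~\ref{lem:frugal}(2), and hence so is $p$.
\end{proof}

The proof also gives a cleaning procedure. If some repair falsifies $\hull{Q}$, then the frugal repair of some ranking falsifies $Q$, and it can be found in polynomial time.

\section{Blueprints}\label{sec:blueprints}

The reductions of~\cite{KOW24} start from two atoms that violate a syntactic condition. We have less to start from: a consistent database $\tgt$ that falsifies $p$ and satisfies $\hull{Q}$ or $Q^{(k)}$. We will show that a repair falsifies $p$ by mapping it into $\tgt$. Conversely, from a repair that falsifies $Q$, we will extract a single ranking whose query is false in $\tgt$.

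Fix a nonempty consistent database $\tgt$, and put $K=\adom{\tgt}$. We say that a database \emph{folds into $\tgt$} if one of its repairs has a homomorphism to $\tgt$ that fixes $K$. Our databases will use only fresh constants and constants of $K$. If such a database folds into $\tgt$, and $\tgt$ falsifies $p$, then it is a no-instance.

It is convenient to work first with objects in which one key may have many blocks.

\begin{definition}[Blueprint]
A \emph{blueprint} $Y$ has a finite set $N$ of \emph{nodes}, which are not constants, and a finite set of \emph{rules}. A rule consists of a \emph{head} $n\in N$, a relation name $R$ of some arity $m+1$, and a nonempty list of \emph{options} $t\in(N\cup K)^m$.

A \emph{solution} of a set of rules is a map $h$ from their nodes to $K$, extended by the identity on $K$, such that each of the rules has an option $t$ with $R(\underline{h(n)},h(t))\in\tgt$.
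\end{definition}

A \emph{labeling} $\lambda$ assigns to every node a set of non-root atoms of $Q$. An element $w\in N\cup K$ \emph{fits} a vertex $u$ of $Q$ under $\lambda$ in each of three cases: $u$ is labeled $\bot$; $u$ is labeled by the constant $w$; or $w$ is a node and $u\in\lambda(w)$. For an option $t$ of a rule with relation name $R$, put
\[
\delta_\lambda(t)=\{x\in V_R\mid t_j\text{ fits }x_j\text{ under $\lambda$ for every }j\}.
\]
The labeling is \emph{closed} if every rule has an option $t$ with $\delta_\lambda(t)\subseteq\lambda(n)$, where $n$ is its head.

\begin{definition}[Unfolding]
The database $\unf{\ell}{Y}$ is built in rounds $0,\dots,\ell$. Each round creates fresh constants, called \emph{copies} of nodes. Round $0$ creates one copy of every node and no facts.

In round $i+1$, consider every rule, say with head $n$ and relation name $R$. Consider every way of replacing the occurrences of nodes in its options by copies of these nodes from rounds $0,\dots,i$. Different occurrences of one node may receive different copies. For each such replacement, create a new copy $c$ of $n$, and add the fact $R(\underline{c},t')$ for each resulting option $t'$. We say that this block \emph{stems from} the rule.
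\end{definition}

Every key of $\unf{\ell}{Y}$ is a fresh constant. If $\ell$ and the length of the rules are bounded, then $\unf{\ell}{Y}$ can be computed from $Y$ in polynomial time.

\begin{lemma}\label{lem:unfold}
\begin{enumerate}
\item A union of blocks of $\unf{\ell}{Y}$ folds into $\tgt$ if the set of rules from which these blocks stem has a solution.
\item Suppose that some repair of $\unf{\ell}{Y}$ falsifies $Q$. Then there are labelings $\lambda_0\subseteq\dots\subseteq\lambda_\ell$, ordered pointwise, such that for every $i<\ell$, every rule has an option $t$ with $\delta_{\lambda_i}(t)\subseteq\lambda_{i+1}(n)$, where $n$ is its head.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $h$ be a solution. Map every copy of a node $n$ to $h(n)$. In each block, select a fact that comes from an option satisfied by $h$.

(2) Let $\rep$ be the repair. Let $\lambda_i(n)$ be the set of atoms $y$ such that $Q_y$ holds in $\rep$ at some copy of $n$ from rounds $0,\dots,i$. These sets increase with $i$, and they contain no root because $\rep$ falsifies $Q$.

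Suppose that, for some rule with head $n$, every option $t$ has an atom $x^t\in\delta_{\lambda_i}(t)\setminus\lambda_{i+1}(n)$. Whenever the child $x^t_j$ is an atom, replace the occurrence $t_j$ by a copy from rounds $0,\dots,i$ at which $Q_{x^t_j}$ holds. Replace all other occurrences of nodes by their copies from round $0$. Round $i+1$ creates a copy $c$ of $n$ for this replacement. The fact that $\rep$ selects at $c$ comes from some option $t$, so $Q_{x^t}$ holds at $c$. Then $x^t\in\lambda_{i+1}(n)$, a contradiction.
\end{proof}

Rankings will come from the next lemma, together with the fact that any chain of subsets of a finite set is upward closed in a suitable linear order.

\begin{lemma}[Sorting Lemma]\label{lem:sort}
Let $I$ be a finite set, $I_0\subseteq I$, and $F,G\colon I\to2^V$. Suppose that every $S\subseteq I$ that meets $I_0$ has an element $s$ with $G(s)\subseteq F(s')$ for all $s'\in S$. Then there are a set $T\subseteq\bigl(\bigcup_sF(s)\bigr)\cap\bigl(\bigcup_sG(s)\bigr)$ and a map $H\colon I\to2^T$, whose values form a chain, such that for every $s\in I$,
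\begin{enumerate}
\item $H(s)\subseteq F(s)$; and
\item either $G(s)\subseteq H(s)$, or $s\notin I_0$ and $H(s)=T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $S=I$. As long as $S$ meets $I_0$, remove from it an element given by the hypothesis. Let $s_1,\dots,s_n$ be the removed elements, in order. Put $H(s_i)=G(s_1)\cup\dots\cup G(s_i)$ and $T=G(s_1)\cup\dots\cup G(s_n)$. Put $H(s)=T$ for every element that is never removed. Item (2) is immediate. Item (1) holds because $G(s_i)\subseteq F(s)$ for every $s$ still present when $s_i$ is chosen. Finally, $T$ is empty or equals $H(s_n)\subseteq F(s_n)$.
\end{proof}

\section{Complexity Lower Bounds}\label{sec:lower}

\subsection{\coNP-hardness}

A hypergraph is \emph{$M$-rainbow} if its vertices can be colored with $M$ colors so that every edge receives all colors. It is \emph{$M$-uncolorable} if every coloring with $M$ colors has a monochromatic edge. By merging colors, an $M$-rainbow hypergraph is $M'$-rainbow for all $1\leq M'\leq M$.

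Stronger forms of the next lemma are known~\cite{GL18}. Appendix~\ref{app:lower} derives it from~\cite{DRS05}.

\begin{lemma}\label{lem:rainbow}
For every $M\geq2$, it is \NP-hard to distinguish $M$-rainbow from $M$-uncolorable hypergraphs, even when the size of the edges is bounded by a constant depending on $M$.
\end{lemma}

\begin{proposition}\label{prop:conp}
If $\ptwo$ fails, then $\gap{Q}{p}$ is \coNP-hard.
\end{proposition}
\begin{proof}
Let $\tgt$ be a consistent database that satisfies $\hull{Q}$ and falsifies $p$. Put $M=\max(2,|\tgt|)$ and $\ell=|\tgt|\cdot|V|+1$. Given a hypergraph $(W,E)$ as in Lemma~\ref{lem:rainbow}, we construct a blueprint $Y$.

A \emph{bundle} is a nonempty set of facts of $\tgt$ with the same relation name. The nodes of $Y$ are the pairs $(S,v)$, where $S$ is a bundle and $v\in W$. A \emph{pointer to} $b\in K$ is either the set $\{b\}$, or a set $\{S\}\times e$ where $e\in E$ and the bundle $S$ contains a fact with key $b$.

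Let $(S,v)$ be a node, where $S$ consists of $R$-facts. For every $f=R(\underline{c},b_1,\dots,b_m)\in S$ and every $j$, choose a pointer $D_{f,j}$ to $b_j$. For each such choice, $Y$ has a rule with head $(S,v)$ and relation name $R$, whose options are the tuples in
\[
\bigcup_{f\in S}D_{f,1}\times\dots\times D_{f,m}.
\]
There are polynomially many rules, and their length is bounded. So $\db=\unf{\ell}{Y}$ is computable in polynomial time.

\smallskip\noindent
\framebox{Rainbow $\implies$ no-instance}
For every bundle $S$, choose a coloring $\chi_S\colon W\to S$ under which every edge receives all colors. Let $h(S,v)$ be the key of the fact $\chi_S(v)$. Then every pointer to $b$ has an element that $h$ maps to $b$. Hence a rule with head $(S,v)$ is satisfied by some option in $D_{f,1}\times\dots\times D_{f,m}$, where $f=\chi_S(v)$. By Lemma~\ref{lem:unfold}(1), $\db$ folds into $\tgt$, so it is a no-instance.

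\smallskip\noindent
\framebox{Uncolorable $\implies$ yes-instance}
Suppose that some repair of $\db$ falsifies $Q$, and take $\lambda_0,\dots,\lambda_\ell$ from Lemma~\ref{lem:unfold}(2). For $f\in\tgt$, put
\[
F_i(f)\ =\ \bigcup_{\text{bundles }S\ni f}\ \ \bigcup_{e\in E}\ \ \bigcap_{v\in e}\lambda_i(S,v).
\]
These sets contain no root and increase with $i$. By the choice of $\ell$, there is $i<\ell$ with $F_i=F_{i+1}$; call this map $F$. The labelings themselves need not have stabilized, which is why a constant number of rounds suffices.

For $f=R(\underline{c},b_1,\dots,b_m)\in\tgt$, let $G(f)$ be the set of $x\in V_R$ such that, for every $j$,
\begin{itemize}
\item if $x_j$ is an atom, then $x_j\in F(f')$ for some $f'\in\tgt$ with key $b_j$; and
\item otherwise, the label of $x_j$ holds at $b_j$.
\end{itemize}

\begin{claim}\label{cl:bundle}
Every bundle $S$ contains a fact $f$ with $G(f)\subseteq F(f')$ for all $f'\in S$.
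\end{claim}
Suppose not. For every $f\in S$, choose $x^f\in G(f)\setminus\bigcap_{f'\in S}F(f')$. For $f=R(\underline{c},b_1,\dots,b_m)$ and every $j$, there is a pointer $D_{f,j}$ to $b_j$ all of whose elements fit $x^f_j$ under $\lambda_i$. Indeed, if $x^f_j$ is an atom, the definition of $F_i$ provides one, and otherwise we take $\{b_j\}$. Then $x^f\in\delta_{\lambda_i}(t)$ for all $t\in D_{f,1}\times\dots\times D_{f,m}$.

For every $v\in W$, these pointers define a rule with head $(S,v)$. So $x^f\in\lambda_{i+1}(S,v)$ for some $f\in S$, and we color $v$ by such an $f$. Since $|S|\leq M$, some edge is monochromatic, say of color $f$. This edge shows that $x^f\in F_{i+1}(f')=F(f')$ for all $f'\in S$, contrary to the choice of $x^f$. The claim follows.

\smallskip
For every $R$, apply Lemma~\ref{lem:sort} with $I=I_0$ the set of $R$-facts of $\tgt$. We obtain a chain of sets $H(f)\subseteq V_R$ with $G(f)\subseteq H(f)\subseteq F(f)$. Choose a ranking $\preceq$ in which all sets $H(f)$ are upward closed.

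We show by induction on trees that if $y\in V$ and a tree of $\lang_y$ holds in $\tgt$ via $f$, then $y\in H(f)$. Let the tree be $R(\tau_1,\dots,\tau_m)$, with $x\preceq y$ and $\tau_j\in\lang_{x_j}$. If $x_j$ is an atom and $\tau_j$ holds via $f'$, then $x_j\in H(f')\subseteq F(f')$ by the induction hypothesis. Hence $x\in G(f)\subseteq H(f)$, and $y\in H(f)$ by upward closure.

No set $H(f)$ contains a root, so $\tgt$ falsifies $Q^{\preceq}$. This contradicts the assumption that $\tgt$ satisfies $\hull{Q}$.
\end{proof}

\subsection{Inexpressibility in \FO}

We will construct a yes-instance all of whose small neighborhoods fold into $\tgt$. We need two tools.

The \emph{incidence graph} of a relational structure joins each tuple of each relation to its entries. The structure has \emph{girth greater than $g$} if no tuple repeats an entry and no cycle of the incidence graph passes through $g$ or fewer tuples.

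\begin{lemma}[Sparse incomparability {\cite{FV98}, \cite[Theorem~1]{Kun13}}]\label{lem:sparse}
Let $Y$ and $Z$ be finite structures over the same finite relational signature, with no homomorphism from $Y$ to $Z$. For every $g$, there is a finite structure $Y'$ of girth greater than $g$ that has a homomorphism to $Y$ and none to $Z$.
\end{lemma}

The second tool is a standard consequence of Gaifman's theorem, proved in Appendix~\ref{app:lower}. Let $K'$ be a finite set of constants, and let $\db$ be a database with no key in $K'$. Call the elements of $\adom{\db}\setminus K'$ \emph{anonymous}. Two anonymous elements are adjacent if they occur in a common fact. For an anonymous $c$, let $\db[c,\varrho]$ be the union of all blocks that mention an anonymous element at distance at most $\varrho$ from $c$.

\begin{lemma}\label{lem:local}
Let $\varphi$ be a first-order sentence of quantifier rank $\kappa$ with constants in $K'$, and let $\varrho=7^{\kappa}$. Let $\db^-$ be the union of sufficiently many replicas of each $\db[c,\varrho]$, where every replica renames the anonymous elements to fresh constants. Then $\varphi$ has the same truth value in $\db^-$ and in $\db^-\cup\db$.
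\end{lemma}

\begin{proposition}\label{prop:notfo}
If $\pone$ fails, then $\gap{Q}{p}$ is not in \FO.
\end{proposition}
\begin{proof}
Let $\varphi$ be a first-order sentence of quantifier rank $\kappa$. Put $\varrho=7^\kappa$ and $k=\varrho+3$. Since $\pone$ fails, some consistent database $\tgt$ satisfies $Q^{(k)}$ and falsifies $p$.

An \emph{item} is a pair $(f,d)$ with $f\in\tgt$ and $1\leq d\leq k$. Its relation name and key are those of $f$, and its \emph{depth} is $d$. It is \emph{full} if $d=k$. In this proof, a \emph{bundle} is a set of items with the same relation name that includes a full item.

Let $s=(f,d)$ be an item with $f=R(\underline{c},b_1,\dots,b_m)$. An \emph{option for $s$} is an $m$-tuple $t$ in which each $t_j$ is one of the following:
\begin{itemize}
\item the constant $b_j$;
\item if $d>1$, a bundle containing an item with key $b_j$ and depth $d-1$;
\item if $d=1$, any bundle.
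\end{itemize}
Let $Y$ be the blueprint whose nodes are the bundles and whose rules are as follows. For every bundle $S$ of $R$-items and every choice of an option $t^s$ for each $s\in S$, there is a rule with head $S$ and relation name $R$ that lists every $t^s$ \emph{twice}.

\myparagraph{Step 1: $Y$ has no closed labeling}
Suppose that $\lambda$ is closed. For every item $s$, put
\[
F(s)=\bigcup_{\text{bundles }S\ni s}\lambda(S),\qquad G(s)=\bigcup_{\text{options $t$ for $s$}}\delta_\lambda(t).
\]
Every bundle $S$ contains an item $s$ with $G(s)\subseteq\lambda(S)$. Otherwise we could choose every $t^s$ with $\delta_\lambda(t^s)\not\subseteq\lambda(S)$, and $\lambda$ would not be closed. Moreover, $\lambda(S)\subseteq F(s')$ for all $s'\in S$.

So Lemma~\ref{lem:sort} applies to the set $I$ of $R$-items, with $I_0$ the full ones. It gives a set $T_R\subseteq V_R$ and a chain of sets $H(s)\subseteq T_R$. Let $T=\bigcup_RT_R$. Every atom of $T$ lies in some $\lambda(S)$. In particular, $T$ contains no root of $Q$.

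In each disjunct of $Q$, choose a deepest atom outside $T$. This defines a cut $Q'$ whose roots lie outside $T$ and whose other atoms lie in $T$. Choose a ranking of $Q'$ that, for each relation name, puts the roots of $Q'$ first and makes all sets $H(s)$, restricted to $Q'$, upward closed. The sets $\lang_{u,d}$ below refer to this ranking.

\begin{claim}\label{cl:depth}
Let $s=(f,d)$ be an item with $f=R(\underline{c},b_1,\dots,b_m)$, and let $x$ be an $R$-atom of $Q'$. If for every $j$ some tree of $\lang_{x_j,d-1}$ holds at $b_j$ in $\tgt$, then $x\in G(s)$.
\end{claim}
We use induction on $d$, and construct an option $t$ for $s$ in which every $t_j$ fits $x_j$. If $x_j$ is not an atom, take $t_j=b_j$. Otherwise $x_j\in T$. If $d=1$, take any bundle $t_j$ with $x_j\in\lambda(t_j)$.

Let $d>1$. The tree for $x_j$ begins with the production for some atom $x'\preceq x_j$, and it holds via a fact $f'$ with key $b_j$. Put $s'=(f',d-1)$. By the induction hypothesis, $x'\in G(s')$. If $G(s')\subseteq H(s')$, then $x_j\in H(s')$ by upward closure. If not, then $H(s')=T_{R'}$, where $R'$ is the relation name of $x_j$, and again $x_j\in H(s')$. Since $H(s')\subseteq F(s')$, some bundle $t_j\ni s'$ has $x_j\in\lambda(t_j)$. The claim follows.

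\smallskip
Now $\tgt$ satisfies $(Q')^{\preceq,k}$. By Claim~\ref{cl:depth}, there are a root $z$ of $Q'$, an atom $x\preceq z$, and a full item $s$ with $x\in G(s)$. Since $s$ is full, $x\in H(s)\subseteq T$. Since roots are ranked first, $x$ is a root of $Q'$, so $x\notin T$. This contradiction completes Step 1.

\myparagraph{Step 2: a yes-instance}
View $Y$ as a relational structure on its nodes. Every rule has its own relation, holding a single tuple: the head, followed by all occurrences of nodes in the options. Any structure over this signature is again a blueprint, with one rule of the corresponding shape for each tuple.

Let $Z$ be the structure whose elements are the sets of non-root atoms of $Q$. A tuple of such sets belongs to the relation of a rule if, with these sets as labels, some option $t$ has $\delta(t)$ contained in the label of the head. Closed labelings are exactly homomorphisms to $Z$. By Lemma~\ref{lem:sparse}, there is a blueprint $Y'$ of girth greater than $2k$ with a homomorphism $\pi\colon Y'\to Y$ and no closed labeling.

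Let $N'$ be the set of nodes of $Y'$, let $\ell=|N'|\cdot|V|+1$, and let $\db=\unf{\ell}{Y'}$. If a repair of $\db$ falsified $Q$, then two consecutive labelings in Lemma~\ref{lem:unfold}(2) would coincide and give a closed labeling. Hence $\db$ is a yes-instance.

\myparagraph{Step 3: local solutions}
Fix a node $n$ of $Y'$. By the girth bound, the ball of radius $2k-2$ around $n$ in the incidence graph is a tree, which we root at $n$. We show that the set of rules in this tree has a solution.

Working away from the root, we assign to every node $n'$ at distance $2i$ an item of $\pi(n')$ of depth at least $k-i$. We let $h(n')$ be the key of that item. The root receives a full item.

Consider a rule whose parent $n'$ in the tree is at distance $2i\leq2k-4$ and already has an item. No node occurs twice in the rule, and no other node of the rule has an item yet. If the head is not $n'$, give it a full item. In either case, the head now has an item $s=(f,d)$ with $d\geq k-i\geq2$. Write $f=R(\underline{c},b_1,\dots,b_m)$.

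The rule lists two options that $\pi$ maps to $t^s$. At least one of them, say $t$, does not contain $n'$. Each $t_j$ is either $b_j$, or a node such that $\pi(t_j)$ contains an item with key $b_j$ and depth $d-1$. In the latter case, assign that item to $t_j$. Give full items to the remaining nodes of the rule. Then $h$ maps the head and the option $t$ to the fact $f$, so the rule is satisfied.

\myparagraph{Step 4: an indistinguishable no-instance}
Let $K'$ consist of $K$ and the constants of $\varphi$. The anonymous elements of $\db$ are copies, and adjacent copies belong to nodes that occur in a common rule. Let $c\in\adom{\db}$ be a copy of $n$. Every key of $\db[c,\varrho]$ is at distance at most $\varrho+1=k-2$ from $c$. So its block stems from a rule at distance at most $2k-3$ from $n$ in the incidence graph.

By Step 3 and Lemma~\ref{lem:unfold}(1), $\db[c,\varrho]$ folds into $\tgt$. The replicas in Lemma~\ref{lem:local} share only constants of $K$, and these are not keys. Hence $\db^-$ folds into $\tgt$ and is a no-instance. Every repair of $\db^-\cup\db$ includes a repair of $\db$, so $\db^-\cup\db$ is a yes-instance. By Lemma~\ref{lem:local}, $\varphi$ does not solve $\gap{Q}{p}$.
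\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:criteria}, \ref{thm:hull}, and~\ref{thm:main}]
Propositions~\ref{prop:upper}, \ref{prop:conp}, and~\ref{prop:notfo} give Theorem~\ref{thm:criteria} and both items of Theorem~\ref{thm:hull}. The last sentence of Theorem~\ref{thm:hull} follows because an algorithm for $\cqa{p}$ solves $\gap{Q}{p}$. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:criteria} and Proposition~\ref{prop:decide}.
\end{proof}

\section{Refining the Trichotomy}\label{sec:middle}

\subsection{A problem between \FO\ and \LOG-hardness}

The instances in Proposition~\ref{prop:notfo} can be very large compared with $k$, so that proof gives no efficient reduction. Theorem~\ref{thm:middle} shows that, in general, no first-order reduction from reachability exists.

\begin{proof}[Proof of Theorem~\ref{thm:middle}]
Let $R$ be ternary, let $0,1,2$ be constants, and put
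\[
q=R(2,R(1,R(0,\bot))),\qquad p=R(\bot,R(0,\bot)).
\]
Read a fact $R(\underline{c},a,d)$ as an edge from $c$ to $d$ with label $a$. Then $q$ asks for a walk labeled $2,1,0$, and $p$ asks for an edge followed by a $0$-edge. Clearly $q\sqsubseteq p$.

We first apply Proposition~\ref{prop:decide}. If the atoms are ranked from the root downwards, every finite derived tree contains $p$, so $\ptwo$ holds. Next, take any cut, with root $z$, and any ranking of it. Let $x$ be the atom $R(0,\bot)$. If $x\preceq z$, then $R(0,\bot)$ is derived. Otherwise, always replacing $x$ by $z$ derives an infinite tree without the constant $0$. Neither tree contains $p$, so $\pone$ fails. Thus $\gap{q}{p}$ is in \LFP\ and not in \FO.

We now give a shallow circuit for the problem. Let $\db$ be nonempty, $n=|\adom{\db}|$, and $m=2\lceil\log_2n\rceil+1$. Call an edge \emph{proper} if its label is not $0$. Put $W_0=\emptyset$. Let $W_{i+1}$ be the set of elements that have an outgoing edge and all of whose proper outgoing edges end in $W_i$. Let $W=\bigcup_iW_i$, and let the \emph{height} of $c\in W$ be the least $i$ with $c\in W_i$. Our test accepts if some element of $W_m$ has no outgoing $0$-edge.

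Suppose that the test accepts because of $c$. In any repair, the walk from $c$ starts with a proper edge. Heights decrease along proper edges, so the walk eventually takes a $0$-edge. Hence $p$ is certain.

Suppose that the test rejects. We construct a repair that falsifies $q$. For each $c\in W$ of height $i\geq2$, fix a proper edge to an element of height $i-1$, called its parent. This makes $W$ a forest with set of roots $W_1$. For each $c\notin W$ with an outgoing edge, fix a proper edge that ends outside $W$. An \emph{$a$-child} is a child whose fixed edge has label $a$. Let $w_a(c)$ be the total size of the subtrees rooted at the $a$-children of $c$.

Build a set $Z$ in rounds, starting with $W_1$ in round $0$. For every $c_0$ added in the previous round and every $1$-child $c_1$ of $c_0$:
\begin{itemize}
\item if $w_1(c_1)\leq w_2(c_1)$, add $c_1$;
\item otherwise, add all $2$-children of $c_1$.
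\end{itemize}
Since $w_1(c_1)+w_2(c_1)<w_1(c_0)$, every element $c$ added in this way has $w_1(c)<w_1(c_0)/2$. So an element added in round $j$ has $w_1(c)<n/2^j$ and height at most $2j+1$. Nothing is added after round $\lceil\log_2n\rceil$, and therefore $Z\subseteq W_m$.

Because the test rejects, we can select a $0$-edge at every element of $Z$. Select the fixed edge everywhere else. A walk labeled $2,1,0$ in this repair would begin with elements $c_2,c_1,c_0$ such that $c_0\in Z$, $c_1\notin Z$ is a $1$-child of $c_0$, and $c_2\notin Z$ is a $2$-child of $c_1$. The construction of $Z$ excludes this. So the test solves $\gap{q}{p}$.

Finally, $c\notin W_m$ exactly when some walk of proper edges from $c$ has length $m$, or is shorter and ends at an element without outgoing edges. This can be decided with $O(\log m)$ Boolean matrix products. So the test has unbounded fan-in circuits of polynomial size and depth $O(\log\log n)$. A first-order reduction from \textsf{PARITY}, even one with built-in predicates, would give such circuits for \textsf{PARITY}. But polynomial-size circuits for \textsf{PARITY} need depth $\Omega(\log n/\log\log n)$~\cite{Has86}. Since \textsf{PARITY} is in \LOG, the theorem follows.
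\end{proof}

\subsection{Open Challenges}

We do not know which pairs in the middle case are \NL-hard, or how many levels this case has. We have also not determined the complexity of deciding $\pone$ and $\ptwo$. For a single rooted tree query and no relaxation, the criteria of~\cite{KOW24} take polynomial time, whereas ours range over all rankings.

Our proofs place no restriction on the shape of $p$, but they use that every variable of $Q$ is the key of at most one atom. If two atoms share a key variable, as in the open examples of~\cite[Section~9.2]{KOW24}, then the choices in two blocks interact, and the proof of Lemma~\ref{lem:unfold}(2) no longer applies. We leave open whether such queries have a strongest tractable relaxation.

\section{Conclusion}

For finite unions of rooted tree queries, rewinding along all rankings gives a relaxation whose certainty problem is in \LFP. Unless $\PTIME=\NP$, no polynomial-time algorithm achieves a better homomorphism-closed guarantee. Cutting the query and truncating the grammars characterizes the guarantees that first-order logic can achieve. Thus the frugal repairs introduced in~\cite{KOW24} for tractable queries also give optimal approximations, in this sense, for the hard ones.

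\appendix

\section{Missing Proofs in Section~\ref{sec:classification}}\label{app:criteria}

\begin{proof}[Proof of Proposition~\ref{prop:decide}]
The canonical database of a family of trees is consistent. It maps homomorphically to every consistent database in which all these trees hold. This gives the following equivalence.
\begin{itemize}
\item[(a)] $\ptwo$ fails if and only if one can choose, for every ranking of $Q$, a finite tree derived from a root, so that the canonical database of the family falsifies $p$.
\end{itemize}
In the same way, $Q^{(k)}\not\sqsubseteq p$ if and only if one can choose, for every cut and ranking, a derivation from a root stopped at depth $k$, so that the canonical database falsifies $p$. There are finitely many such families for each $k$. Stopping one of them a level earlier gives such a family for $k-1$. Also, a union of conjunctive queries is true in an infinite database only if it is true in a finite subset. So K\H{o}nig's lemma gives a second equivalence.
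\begin{itemize}
\item[(b)] $\pone$ fails if and only if one can choose, for every cut and ranking, a finite or infinite tree derived from a root, so that the canonical database of the family falsifies $p$.
\end{itemize}

Different trees of a family share only constants that are not keys. Hence a rooted tree query is true in the canonical database of the family exactly when one of the trees contains it. Items (1) and (2) now follow from (a) and (b).

For decidability, attach the derivations of a family below a common root, and label each vertex with the production applied there. The result is a tree of bounded branching over a finite alphabet. Being a family of derivations, and being finite, are expressible in monadic second-order logic. Truth of $p$ in the canonical database is first-order expressible, because two vertices denote the same element exactly when they are equal or carry the same constant. So the right-hand sides of (a) and (b) can be effectively written as monadic second-order sentences about the full infinite tree of that branching. Such sentences are decidable by Rabin's theorem~\cite{Rab69}.
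\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:rainbow}]
For every $M\geq2$, it is \NP-hard to distinguish $2$-colorable, that is, $2$-rainbow, $3$-uniform hypergraphs from $M$-uncolorable ones~\cite{DRS05}; see also~\cite[Theorem~1]{Wro22}.

For hypergraphs $\mathcal{H}=(W,E)$ and $\mathcal{H}'=(W',E')$, let $\mathcal{H}\otimes\mathcal{H}'$ have the vertex set $W\times W'$. Its edges are the sets $\bigcup_{v\in e}\{v\}\times e_v$, where $e\in E$ and $e_v\in E'$ for each $v\in e$.

If $\mathcal{H}$ is $2$-rainbow and $\mathcal{H}'$ is $M'$-rainbow, then coloring by pairs shows that the product is $2M'$-rainbow. Suppose instead that both are $M$-uncolorable, and color the product with $M$ colors. Every fiber $\{v\}\times W'$ contains a monochromatic set $\{v\}\times e_v$ with $e_v\in E'$. Give $v$ its color. An edge $e\in E$ that is monochromatic for this coloring of $W$ yields a monochromatic edge of the product.

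Now put $\mathcal{H}_1=\mathcal{H}$ and $\mathcal{H}_{i+1}=\mathcal{H}\otimes\mathcal{H}_i$, and output $\mathcal{H}_j$ for $j=\lceil\log_2M\rceil$. For $3$-uniform $\mathcal{H}$ and fixed $M$, it has polynomial size and its edges have size $3^j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The databases $\db^-$ and $\db^-\cup\db$ use the same constants of $K'$, and all their facts have anonymous keys. Encode each as a relational structure on its anonymous elements, with one relation for every relation name and every placement of constants of $K'$ in non-key positions. The encoding of $\db^-\cup\db$ is the disjoint union of the encodings of $\db^-$ and $\db$.

Split every quantifier of $\varphi$ into a quantifier over anonymous elements and a finite case distinction over $K'$. This gives a sentence of quantifier rank at most $\kappa$ about the encodings. By Gaifman's theorem~\cite[Chapter~4]{Lib04}, it is equivalent to a Boolean combination of sentences of the form ``there are $s$ elements, at pairwise distance greater than $2r$, whose $r$-neighborhoods satisfy $\psi$.'' Here $r\leq7^\kappa$, whatever the signature. Take at least as many replicas as the largest $s$ that occurs.

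If such a sentence holds in $\db^-$, then it holds in the disjoint union. Conversely, suppose that it holds in the disjoint union. If all its witnesses lie in $\db^-$, then it holds in $\db^-$. Otherwise some witness $c$ lies in $\db$. The $r$-neighborhood of $c$ is the same in $\db$ and in $\db[c,\varrho]$, so the images of $c$ in $s$ replicas of $\db[c,\varrho]$ are witnesses in $\db^-$.
\end{proof}

\end{document}
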